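# Causal mediation with many related instruments: minimax rates for full complier effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variables allow mediation analysis when the exposure and the mediators are confounded with the outcome. Rudolph, Williams and Díaz (2021) proposed root-$n$ estimators for an exposure and a mediator whose two related instruments have the same compliers. We determine what is possible when there are $K$ mediators, each with its own instrument, and the compliers may differ.

We assume binary instruments, exposure and mediators, a bounded outcome, and known sequential randomization with probabilities in $[r,1-r]$, where $0<r<1/2$. Compliance is monotone, and compliance status does not depend on earlier uptake. The share who comply with every instrument is bounded below. Mediators are drawn from their distributions in that group, which must overlap across exposure levels.

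The interventional direct and indirect effects in this group are identified. Let $\Gamma\ge1$ limit how strongly each refused assignment can alter later assignments. For $K\gtrsim(\log n)^3$, the minimax error under the least favorable such mechanism has exact order $n^{-\beta/2}(\log n)^{-1/2}$, with an explicit exponent $\beta(r,\Gamma)<1$. A weighting estimator achieves this error bound for every $K$. The exponent is $r/(1-r)$ at $\Gamma=1$ and tends to zero as $\Gamma\to\infty$. For an explicit pair of mediator distributions, no adaptive design improves on the rate at $\Gamma=1$. In contrast, if all instruments have the same compliers, root-$n$ estimation is possible uniformly in $K$ and $\Gamma$.

## 1 Introduction

A mediation analysis asks how much of an exposure's effect passes through intermediate variables. A trial randomizes assignment, but it does not randomize the exposure that people take or the mediators that follow. In the Moving to Opportunity (MTO) study, for example, a lottery offered housing vouchers and families chose whether to move (Kling et al., 2007). Neighborhood poverty may then have carried part of the effect of moving on adolescent mental health.

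Frölich and Huber (2017) addressed such confounding with one instrument for the exposure and another for the mediator. Rudolph, Williams and Díaz (2021), hereafter RWD, allowed these instruments to be *related*: the mediator's instrument $L$ may depend on both the assignment $A$ and the exposure $Z$. They defined double complier interventional direct and indirect effects and proposed root-$n$ estimators.

Their decomposition has two restrictions. First, there is a single binary mediator. Second, the same people comply with both instruments, in the sense that $\mathsf P(C_Z=C_M\ge0)=1$. We call this *equal compliance*.

Both restrictions matter in practice. Equal compliance forces the joint first stage to equal the share of exposure compliers. RWD estimate a joint first stage of 0.104 in their MTO sample, yet report that 68–82% of voucher families in the trial moved. Mediators may also be encouraged on many occasions (Klasnja et al., 2015), with later encouragements adapted to earlier behavior (Murphy, 2005).

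There is a growing literature on complier effects with several instruments. Blackwell (2017), Blackwell and Pashley (2023) and Picchetti (2026) study factorial and panel experiments. Sojitra and Syrgkanis (2024) study adaptive encouragements under one-sided noncompliance. Our identification formula is a sequential version of the differencing used for factorial experiments and of the weighting of Abadie (2003). We know of no result in this literature that gives the attainable accuracy of interventional mediation effects uniformly in the number of instruments.

The closest mathematical work concerns *lossy population recovery*, in which the probability of a binary string is estimated after independent erasures (Dvir et al., 2012). Moitra and Saks (2013) analyzed it with Möbius maps and the three-circles theorem; see also De et al. (2017). Polyanskiy et al. (2017) found its minimax rate up to logarithms, and Polyanskiy and Wu (2021) placed this result in a general duality theory. The connection is that an instrument reveals a noncomplier only when it assigns the value that person refuses. Our exponent at $\Gamma=1$ is the population recovery exponent. With related instruments, however, a refusal also changes which mediator values occur later, and hence which outcomes are seen. The investigator may also choose the assignments. Neither feature is present under independent erasures.

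Our main contributions address these two features. We find the exact rate when refusals alter later instruments, which has a new exponent. We also prove a lower bound that holds for every adaptive design. The table gives the worst-case errors under assumptions A1–A6 below, with known assignment probabilities and a share of full compliers bounded below.

| Setting | Error for the direct and indirect effects |
|---|---|
| Equal compliance, any relatedness | $O(n^{-1/2})$, uniformly in $K$ |
| Unequal compliance, relatedness at most $\Gamma$ | Exact order $n^{-\beta(r,\Gamma)/2}(\log n)^{-1/2}$ for $K\gtrsim(\log n)^3$ |
| Unequal compliance, unrestricted relatedness | Bounded away from zero until $n$ is exponential in $K$ |

For any fixed $K$, root-$n$ estimation remains possible. The slower rates concern guarantees that are uniform in $K$.

Section 2 describes the model, and Section 3 defines and identifies the effects. Section 4 gives the estimators, Section 5 the lower bounds, and Section 6 a numerical illustration. We close in Section 7. All proofs are in the Supplementary Materials.

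## 2 Notation and structural causal model

### 2.1 Related instruments for $Z$ and $M_1,\dots,M_K$

We observe $n$ independent copies of $O=(W,A,Z,L_1,M_1,\dots,L_K,M_K,Y)$. Here $W$ contains baseline covariates, $Y\in[0,1]$, and all other variables are binary. We treat the exposure as stage $0$, writing $L_0=A$ and $M_0=Z$. Let $L=(L_0,\dots,L_K)$ and $M=(M_0,\dots,M_K)$. The structural equations are

$$
M_k=f_k(W,M_{<k},L_k,U),\qquad Y=f_Y(W,M,U). \tag{1}
$$

The unobserved variable $U$ may confound the exposure, the mediators and the outcome in any way. Each instrument may depend on $W$ and on all earlier instruments and uptakes. For $K=1$, these are the structural equations of RWD's double-instrument model.

### 2.2 General notation

A *population* consists of the law of $(W,U)$ and the functions in (1). A *mechanism* consists of the conditional probabilities $\mathsf p_k(l_k\mid w,l_{<k},m_{<k})$ of the instruments. We take the mechanism to be known, and define

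$$
\mathsf Q(l\,\|\,m,w)=\prod_{k=0}^K\mathsf p_k(l_k\mid w,l_{<k},m_{<k}).
$$

A *refusal* is a stage at which $L_k\ne M_k$. Let $\mathcal D$ be the set of refusals and $D=|\mathcal D|$. We write $d(l,m)$ for Hamming distance and $Y_{z,m_{1:K}}=f_Y(W,(z,m_{1:K}),U)$ for counterfactual outcomes.

## 3 Definition and identification of (in)direct effects

We use the following assumptions.

**A1** (Exclusion restriction). Equations (1) hold.

**A2** (Sequential randomization). $L_k\perp\!\!\!\perp U\mid(W,L_{<k},M_{<k})$ for every $k$.

**A3** (Monotonicity and stable compliance). For every $k$, the difference
$$C_k=f_k(W,m_{<k},1,U)-f_k(W,m_{<k},0,U)$$
lies in $\{0,1\}$ and does not depend on $m_{<k}$.

**A4** (Positivity). Every $\mathsf p_k$ takes values in $[r,1-r]$, where $0<r<1/2$.

**A5** (Non-zero joint first stage). $\psi_{JFS}=\mathsf P(C_0=\dots=C_K=1)>0$.

These assumptions leave the dependence among $C_0,\dots,C_K$ unrestricted. Let $S=\{k:C_k=0\}$ and $N=|S|$. Units with $N=0$ are *full compliers*. When $K=1$, they are RWD's double compliers.

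Full compliers have $M=L$. When they are assigned to exposure $z$, their mediators therefore have distribution

$$
\gamma_z(m_{1:K}\mid w)=\prod_{k=1}^K\mathsf p_k(m_k\mid w,m_{<k},m_{<k}),\qquad m_0=z.
$$

Let $G_z$ be a draw from $\gamma_z(\cdot\mid W)$, independent of $U$ given $W$. For $(z',z^\star)\in\{(1,1),(1,0),(0,0)\}$, put
$$\theta(z',z^\star)=\mathsf E(Y_{z',G_{z^\star}}\mid N=0).$$
The full complier interventional direct and indirect effects are

$$
\psi_{DE}=\theta(1,0)-\theta(0,0),\qquad \psi_{IE}=\theta(1,1)-\theta(1,0).
$$

The indirect effect can be non-zero only if some later instrument depends on $A$ or $Z$. Related instruments are thus inherent in the problem.

RWD instead draw the mediator from its counterfactual distribution in the whole population. That distribution involves the unexposed mediators of always-takers, which are never observed. We therefore use the complier distribution, and we do not rely on RWD's identification formulas. The lower bounds of Section 5.1 hold under either convention.

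**Theorem 1.** *Assume A1–A5, and let*
$$
H=\frac{\mathbb 1\{Z=z'\}\,\gamma_{z^\star}(M_{1:K}\mid W)}{\mathsf Q(L\,\|\,M,W)}.
$$
*Then $\mathsf E\{(-1)^DH\}=\psi_{JFS}$ and $\mathsf E\{(-1)^DHY\}=\psi_{JFS}\,\theta(z',z^\star)$.*

Equal compliance is therefore unnecessary for identification. For fixed $K$, the weight $H$ is bounded, so the sample version of Theorem 1 converges at the root-$n$ rate.

The constant can be exponentially large, however. Write $\rho=(1-r)/r$. With independent Bernoulli$(r)$ instruments and $z'=z^\star=0$, a unit that never takes anything has $\mathsf E(H^2\mid W,U)=\rho^{K+1}/(1-r)^2$.

## 4 Estimation

We replace $(-1)^D$ by a more stable weight $\kappa(\mathcal D)$ and use

$$
\hat\theta(z',z^\star)=\frac{\sum_{j=1}^n\kappa(\mathcal D_j)H_jY_j}{\sum_{j=1}^n\kappa(\mathcal D_j)H_j}. \tag{2}
$$

The ratio is truncated to $[0,1]$, and is set to zero if its denominator is not positive. Differences of these ratios estimate $\psi_{DE}$ and $\psi_{IE}$. Below, $\psi$ denotes either effect. We also need a quantitative form of mediator positivity.

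**A6** (Overlap of the mediator draws). $\gamma_0\le B\gamma_1$ for a constant $B\geq1$.

### 4.1 Equal compliance

Under equal compliance, the last instrument alone can be used to remove all noncompliers.

**Proposition 1.** *Assume A1–A6 and $C_0=\dots=C_K$ almost surely. Take $\kappa(\varnothing)=1$, $\kappa(\{K\})=-1$, and $\kappa=0$ otherwise. Then*
$$\{\mathsf E(\hat\psi-\psi)^2\}^{1/2}\le \frac{c\sqrt B}{\psi_{JFS}\sqrt n},$$
*where $c$ depends only on $r$.*

### 4.2 Unequal compliance

Without equal compliance, accuracy depends on how the mechanism reacts to refusals.

**A7** (Bounded relatedness). For some $\Gamma\ge1$ and all $l,m,w$,
$$
\mathsf Q(m\,\|\,m,w)\le(\rho\Gamma)^{d(l,m)}\,\mathsf Q(l\,\|\,m,w).
$$

The factor $\rho$ accounts for the refused assignment itself. The factor $\Gamma$ allows each refusal to make the later assignments less likely than they would have been for a full complier.

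If the instruments depend on the past only through $W$ and the uptakes, A4 gives A7 with $\Gamma=1$. If each may also depend on the preceding $q$ instruments, at most $(q+1)d(l,m)$ factors of $\mathsf Q$ change, so $\Gamma=\rho^q$ suffices.

Set $a=1-r$ and $b=r/\sqrt\Gamma$. For $\Gamma>1$, let
$$
t_a=\operatorname{arcosh}\frac{1+a^2-b^2}{2a},\qquad t_b=\operatorname{arcosh}\frac{1+b^2-a^2}{2b}.
$$
Our exponent is

$$
\beta=\beta(r,\Gamma)=\begin{cases}t_a/t_b,&\Gamma>1,\\ r/(1-r),&\Gamma=1.\end{cases} \tag{3}
$$

It lies in $(0,1)$ and tends to zero as $\Gamma\to\infty$.

The exponent has a geometric explanation. The polynomial $\zeta\mapsto\mathsf E\{(\zeta/a-1)^DHY\}$ is bounded by $2$ on the complex unit disc. It can be estimated with bounded variance on the smaller disc $|\zeta-a|\le b$. Theorem 1 requires its value at $0$, which lies outside the smaller disc. The number $\beta$ is the harmonic measure of the smaller circle as seen from $0$.

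The estimator is computed as follows.

1. If $\Gamma=1$, set $\lambda=\frac12\log n$. Otherwise, let $\lambda$ be the smallest integer multiple of $t_b$ that is at least $\frac12\log n$, and set $x=e^{-t_a}$.

2. Define
$$
F(\zeta)=\begin{cases}\left(\dfrac{x-\zeta}{1-x\zeta}\right)^{\lambda/t_b},&\Gamma>1,\\[2ex]\exp\left(-\beta\lambda\,\dfrac{1+\zeta}{1-\zeta}\right),&\Gamma=1,\end{cases}
\qquad
\Pi(\zeta)=\frac{(1-\zeta^2)\{(\zeta-a)^2-b^2\}}{a^2-b^2}.
$$

3. For each observed number of refusals $d$, compute the counterclockwise integral
$$
\kappa_d=-\frac1{2\pi i}\oint_{|\zeta-a|=b}\left(\frac\zeta a-1\right)^d\frac{F(0)\,\Pi(\zeta)}{\zeta F(\zeta)}\,\mathrm d\zeta. \tag{4}
$$
This number is real by conjugation symmetry, and it does not depend on $K$.

4. Evaluate (2) with $\kappa(\mathcal D)=\kappa_D$ and take differences.

Integral (4) is a Carleman-type continuation formula (see Aizenberg, 1993).

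**Theorem 2.** *Assume A1–A7. For every $K\ge1$ and $n\ge2$, this estimator satisfies*
$$
\{\mathsf E(\hat\psi-\psi)^2\}^{1/2}\le\frac{c\sqrt B}{\psi_{JFS}}\cdot\frac{n^{-\beta/2}}{\sqrt{\log n}},
$$
*where $c$ depends only on $r$ and $\Gamma$.*

No outcome model or smoothness in $W$ is required.

## 5 Lower bounds

Fix $r\in(0,1/2)$, $B>1$ and $\psi_0\in(0,1)$. Let $\mathcal P_K$ be the set of populations satisfying A1, A3 and $\psi_{JFS}\ge\psi_0$. Constants in this section may depend on $r$, $B$, $\psi_0$ and, where it appears, $\Gamma$.

The examples behind the bounds have no covariates, no always-takers and a binary outcome. One may take $\psi_0=0.99$, so the difficulty does not come from weak instruments.

### 5.1 A given mechanism

Let $q_0=1/2$ and $q_1=\min\{1-r,\,1-1/(2B)\}$, so that $q_1>q_0$. Consider the following *escalation mechanism*.

- Draw $A\sim\text{Bernoulli}(1/2)$ and $L_1\sim\text{Bernoulli}(q_Z)$.
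- Divide the next stages into two consecutive blocks of size $K'=\lfloor(K-1)/2\rfloor$. The instruments in block 1 are independent Bernoulli$(r)$.
- Suppose there were $d$ refusals in block 1. With probability $\Gamma^{-d}$, the instruments in block 2 are also independent Bernoulli$(r)$. Otherwise encouragement is escalated, and they are independent Bernoulli$(1-r)$.
- A leftover stage, if any, has an independent Bernoulli$(r)$ instrument.

For every $\Gamma$, the resulting mediator draws are

$$
\gamma_z=\text{Bernoulli}(q_z)\otimes\text{Bernoulli}(r)^{\otimes(K-1)}. \tag{5}
$$

**Theorem 3.** *For every $\Gamma\ge1$, the escalation mechanism satisfies A2, A4, A6 and A7. There are constants $c,K_0,n_0>0$ such that, under this mechanism, for $n\ge n_0$ and $K\ge K_0(\log n)^3$,*
$$
\inf_{\hat\psi}\ \sup_{\mathcal P_K}\ \mathsf E|\hat\psi-\psi|\ge c\,\frac{n^{-\beta(r,\Gamma)/2}}{\sqrt{\log n}}.
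$$
*This holds for both effects, and the infimum is over all estimators.*

Theorems 2 and 3 match up to a constant factor. The next result shows that A7 cannot simply be dropped.

**Proposition 2.** *There is $c>0$ such that, for all large $K$, some mechanism satisfying A2, A4 and A6 has*
$$\inf_{\hat\psi}\sup_{\mathcal P_K}\mathsf E|\hat\psi-\psi|\ge c$$
*for both effects whenever $n\le\exp\{(1/2-r)^2K\}$.*

### 5.2 Any design

One might hope that a well-chosen relation between the instruments would beat the rate at $\Gamma=1$. To examine this, we hold the estimands fixed through the draws (5) and leave the assignments to the investigator.

A *design* enrolls units one at a time. It chooses each instrument using the complete data of earlier units, the current unit's observed past, and external randomness. It need not satisfy A4 or A7.

**Theorem 4.** *Define the effects by the draws (5). There are constants $c,K_0,n_0>0$ such that, for both effects, $n\ge n_0$ and $K\ge K_0(\log n)^3$,*
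$$
\inf_{\text{designs}}\ \inf_{\hat\psi}\ \sup_{\mathcal P_K}\ \mathsf E|\hat\psi-\psi|\ge c\,\frac{n^{-r/\{2(1-r)\}}}{\sqrt{\log n}}.
$$

By Theorem 2, the mechanism that never escalates attains this rate. It is therefore rate-optimal among all designs for these estimands.

## 6 Numerical illustration

The table evaluates the power $\beta/2$ from (3), rounded to two decimals.

| | $\Gamma=1$ | $\Gamma=2$ | $\Gamma=4$ | $\Gamma=16$ |
|---|---|---|---|---|
| $r=0.40$ | 0.33 | 0.25 | 0.20 | 0.13 |
| $r=0.25$ | 0.17 | 0.13 | 0.10 | 0.07 |

Consider the escalation mechanism with $r=0.4$, and ignore logarithms. Equal compliance permits error $n^{-1/2}$. Without it, the best guarantee uniform in $K$ is $n^{-1/3}$. If each refusal in block 1 triggers escalation with probability one half, the guarantee becomes about $n^{-1/4}$. This last loss occurs even though escalation changes neither the estimands nor the assignments of any full complier.

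## 7 Conclusion

In our model, equal compliance is not needed to identify full complier direct and indirect effects. Its benefit is precision: it gives root-$n$ accuracy regardless of how many instruments there are and how they are related. Without it, the balance and relatedness of the instruments determine the worst-case rate through (3).

The results have several limits. The upper bounds require known assignment probabilities and stable compliance, and they deteriorate when full compliers are rare. The exponent is sharp over the class defined by A7, but particular mechanisms in that class may allow faster rates. We have not optimized the condition $K\gtrsim(\log n)^3$ or studied finite-sample performance. Estimated assignment probabilities, and the transition from fixed to large $K$, are natural subjects for further work.

# Supplementary Materials

We write $\lesssim$ for an inequality up to a constant that does not depend on $n$ or $K$. In Section S2, such constants depend only on $r$ and $\Gamma$.

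## S1 Identification proofs

Given $(W,U)$, the attainable uptake vectors are
$$\mathcal A=\{m:\ m_k=f_k(W,m_{<k},0,U)\text{ for all }k\in S\}.$$
For a function $h(m)$, which may depend on $(W,U)$, put
$$
\Lambda(h)=\sum_{m\in\mathcal A,\ m_0=z'}\gamma_{z^\star}(m_{1:K}\mid W)\,h(m).
$$

**Lemma S1.** *Under A1–A4, for every weight $\kappa$,*
$$
\mathsf E\{\kappa(\mathcal D)H\,h(M)\mid W,U\}=\Lambda(h)\sum_{T\subseteq S}\kappa(T).
$$
*Moreover, $\Lambda(1)\le\min(1,2a^N)$.*

*Proof.* By A1 and A3, a pair $(l,m)$ solves (1) exactly when $m\in\mathcal A$ and $l_k=m_k$ for all $k\notin S$. By A2, each such pair has conditional probability $\mathsf Q(l\,\|\,m,W)$, which cancels the denominator of $H$. For fixed $m\in\mathcal A$, the possible vectors $l$ correspond one-to-one to the refusal sets $T\subseteq S$. This proves the identity.

Next, $\Lambda(1)$ is the conditional probability that $(z',G_{z^\star})\in\mathcal A$. At each $k\in S\setminus\{0\}$, membership requires coordinate $k$ to take a value determined by the earlier coordinates. By A4, that value has conditional probability at most $a$. Hence $\Lambda(1)\le a^{|S\setminus\{0\}|}\le2a^N$, because $a>1/2$. ∎

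*Proof of Theorem 1.* We have $\sum_{T\subseteq S}(-1)^{|T|}=\mathbb 1\{N=0\}$. When $N=0$, every $m$ is attainable. Apply Lemma S1 with $h=1$ and with $h(m)=f_Y(W,m,U)$, and take expectations. ∎

## S2 Proofs of the upper bounds

### S2.1 The weights

Let $\Omega=\{\zeta:|\zeta|<1,\ |\zeta-a|>b\}$. It contains $0$, because $a>b$.

**Lemma S2.** *We have $0<\beta<1$. The function $F$ is analytic in the unit disc, has real Taylor coefficients, and satisfies $|F|\le1$ there. Also $F(0)=e^{-\beta\lambda}$, and $|F|\ge e^{-\lambda}$ on $\Omega$. For $0<t<2\pi$,*
$$
F(e^{it})=e^{i\Phi_1(t)},\qquad F(a+be^{it})=e^{-\lambda}e^{i\Phi_2(t)},
$$
*where the phases are smooth and real, and $|\Phi_1''(t)|,\ |\Phi_2''(t)|\gtrsim\lambda|\sin t|$.*

*Proof.* Suppose first that $\Gamma>1$. Then $a+b<1$, so $t_a,t_b>0$. Their definitions give
$$a\cosh t_a+b\cosh t_b=1,\qquad a\cosh t_a-b\cosh t_b=a^2-b^2.$$
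Multiplying these equations shows that $a\sinh t_a=b\sinh t_b$, so $t_a<t_b$. With $x=e^{-t_a}$ and $y=e^{-t_b}$, it follows that
$$x-a=bxy,\qquad 1-ax=b/y.$$

For $0<c<1$, let $\varphi_c(\zeta)=(c-\zeta)/(1-c\zeta)$, an automorphism of the unit disc. The last two identities yield

$$
\varphi_x(a+bu)=y\,\varphi_{xy}(u). \tag{S1}
$$

Thus $\varphi_x$ maps the disc $|\zeta-a|\le b$ onto the disc of radius $y$ about $0$. Since $F=\varphi_x^{\lambda/t_b}$, the claims about $F(0)$ and $|F|$ follow.

The derivative of $\arg\varphi_c(e^{it})$ is $(1-c^2)/(1-2c\cos t+c^2)$. The second derivative therefore has modulus at least $c(1-c^2)|\sin t|/8$. Taking $c=x$ and $c=xy$ proves the claims about the phases.

Now suppose that $\Gamma=1$, so that $b=r$ and $\beta=1/\rho$. Put $\xi(\zeta)=(1+\zeta)/(1-\zeta)$, which maps the unit disc onto the right half-plane. Then
$$
F=e^{-\lambda\xi/\rho},\qquad \xi(e^{it})=i\cot(t/2),\qquad \xi(a+ru)=\rho+\xi(u)/r.
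$$
Hence $0<\operatorname{Re}\xi<\rho$ on $\Omega$, with boundary values $0$ and $\rho$ on the two circles. The second derivative of $\cot(t/2)$ is $\sin t/\{4\sin^4(t/2)\}$, whose modulus is at least $|\sin t|/4$. All claims follow. ∎

**Lemma S3.** *Uniformly in the integers $d,j\ge0$,*
$$
(a/b)^d|\kappa_d|\lesssim\frac{e^{(1-\beta)\lambda}}{\sqrt\lambda},
\qquad
\left|a^j\sum_{d=0}^j\binom jd\kappa_d-\mathbb 1\{j=0\}\right|\lesssim\frac{e^{-\beta\lambda}}{\sqrt\lambda}.
$$

*Proof.* We use van der Corput's inequality (Stein, 1993, Chapter VIII, §1.2). If $\Phi$ is smooth and real, $|\Phi''|\ge\mu>0$ on $[u,v]$, and $h$ is smooth, then
$$
\left|\int_u^ve^{i\Phi}h\right|\le8\mu^{-1/2}\left(|h(v)|+\int_u^v|h'|\right).
$$

Suppose instead that $|\Phi''(t)|\ge\mu|\sin t|$ on $(0,2\pi)$, and that $h$ is smooth on $[0,2\pi]$ and vanishes at $0$, $\pi$ and $2\pi$. Split the range into intervals on which the distance to these three points runs from $\ell$ to $2\ell$, for $\ell=\pi/4,\pi/8,\dots$. On such an interval, $|\sin t|\ge2\ell/\pi$ and $|h|\le2\ell\|h'\|_\infty$. Its contribution is therefore $\lesssim\mu^{-1/2}\ell^{1/2}\|h'\|_\infty$. Summing gives

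$$
\left|\int_0^{2\pi}e^{i\Phi}h\right|\lesssim\mu^{-1/2}\|h'\|_\infty. \tag{S2}
$$

Substituting $\zeta=a+be^{it}$ in (4), we obtain
$$
(a/b)^d\kappa_d=-\frac{b\,e^{(1-\beta)\lambda}}{2\pi}\int_0^{2\pi}e^{i\{(d+1)t-\Phi_2(t)\}}\,\frac{\Pi(a+be^{it})}{a+be^{it}}\,\mathrm dt.
$$
The amplitude is smooth and vanishes at $0,\pi,2\pi$. The second derivative of the phase does not depend on $d$. Lemma S2 and (S2) give the first bound.

For the second bound, let $\Psi(\zeta)=F(0)\Pi(\zeta)/\{\zeta F(\zeta)\}$. Its only pole in $\Omega$ is a simple pole at $0$, with residue $1$. The binomial theorem and the residue theorem give
$$
a^j\sum_d\binom jd\kappa_d=-\frac1{2\pi i}\oint_{|\zeta-a|=b}\zeta^j\Psi\,\mathrm d\zeta=\mathbb 1\{j=0\}-\frac1{2\pi i}\oint_{|\zeta|=1}\zeta^j\Psi\,\mathrm d\zeta.
$$
When $\Gamma=1$, the circles touch at $1$. In that case, remove a small disc about $1$ and let its radius tend to zero. This is valid because $\Psi$ is bounded on $\Omega$ near $1$.

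The last term has modulus
$$
\frac{e^{-\beta\lambda}}{2\pi}\left|\int_0^{2\pi}e^{i\{jt-\Phi_1(t)\}}\,\Pi(e^{it})\,\mathrm dt\right|,
$$
and (S2) applies again. ∎

*Remark.* At $\Gamma=1$, Lemma S3 is compatible with the lower bound in Proposition 9 of Polyanskiy et al. (2017). The restatement of that bound in Lemma 6 of Polyanskiy and Wu (2021) places the logarithm inside the power. In that form it would conflict with Lemma S3 for $r<1/3$. We use neither statement.

### S2.2 Proof of Theorem 2

Let $\Delta_1$ and $\Delta_0$ be the errors of the sample means of $\kappa HY$ and $\kappa H$, as estimates of $\psi_{JFS}\theta$ and $\psi_{JFS}$. Then

$$
|\hat\theta-\theta|\le2(|\Delta_1|+|\Delta_0|)/\psi_{JFS}. \tag{S3}
$$

Indeed, if $|\Delta_0|\le\psi_{JFS}/2$, the untruncated error is $(\Delta_1-\theta\Delta_0)/(\psi_{JFS}+\Delta_0)$. Otherwise, the right side of (S3) exceeds $1$.

*Bias.* Let $0\le h\le1$. By Lemma S1,
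$$
\mathsf E\{\kappa_DH\,h(M)\mid W,U\}-\mathbb 1\{N=0\}\Lambda(h)=\frac{\Lambda(h)}{a^N}\left[a^N\sum_d\binom Nd\kappa_d-\mathbb 1\{N=0\}\right].
$$
The first factor is at most $2$. By Lemma S3, both $\Delta_0$ and $\Delta_1$ have mean of absolute value $\lesssim e^{-\beta\lambda}/\sqrt\lambda$.

*Variance.* When $m_0=z'$, A4 gives $\mathsf Q(m\,\|\,m,w)\ge r\gamma_{z'}(m_{1:K}\mid w)$. By A6 and A7, it follows that $H\le(B/r)(\rho\Gamma)^D$. Now apply Lemma S1 and the identity $\rho\Gamma(b/a)^2=r/a$:
$$
\begin{aligned}
\mathsf E(\kappa_D^2H^2\mid W,U)
&\le\frac{2B}r\,a^N\sum_d\binom Nd(\rho\Gamma)^d\kappa_d^2\\
&=\frac{2B}r\sum_d\binom Nd a^{N-d}r^d\,\{(a/b)^d\kappa_d\}^2
\ \lesssim\ \frac{B\,e^{2(1-\beta)\lambda}}{\lambda}.
\end{aligned}
$$
The last step uses $a+r=1$ and Lemma S3.

Since $n\le e^{2\lambda}\lesssim n$, both errors have second moment $\lesssim Bn^{-\beta}/\log n$. Inequality (S3) and the triangle inequality complete the proof. ∎

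### S2.3 Proof of Proposition 1

Under equal compliance, $S$ is either empty or contains $K$. Hence $\sum_{T\subseteq S}\kappa(T)=\mathbb 1\{N=0\}$, and both sample means are unbiased by Lemma S1.

When $\mathcal D\subseteq\{K\}$, the products $\mathsf Q(L\,\|\,M,W)$ and $\mathsf Q(M\,\|\,M,W)$ differ at most in their last factor. Thus $H\le B\rho/r$ whenever $\kappa\neq0$. Lemma S1 gives $\mathsf E(|\kappa|H)\le2$, so $\mathsf E(\kappa^2H^2)\le2B\rho/r$. Now apply (S3). ∎

## S3 Proofs of the lower bounds

Throughout, $\lambda$ and $F$ are as in Section 4.2, and $n$ is large except in Section S3.5. Set $\varepsilon=(1-\psi_0)/2$ and $J=\lceil(1+\lambda)\log n\rceil$.

### S3.1 A latent count that is hard to detect

The use of damped Taylor coefficients below follows Polyanskiy et al. (2017).

**Lemma S4.** *There are a distribution $(\pi_j)_{j\ge0}$ and numbers $\eta_j\in[-1,1]$ with the following properties.*

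*(i) We have $\pi_0\ge\psi_0$, $\ \sum_{j>J}\pi_j\le1/n$, and $\eta_0\ge\varepsilon e^{-\beta\lambda}/\sqrt\lambda$.*

*(ii) Let $X\sim\pi$, let $I\mid X\sim\mathrm{Binomial}(X,s)$, and put $g_s(I)=\mathsf E(\eta_X\mid I)$. With $v=\min(1,\,1/\Gamma+1/\lambda)$,*
$$
\mathsf E\{v^Ig_s(I)^2\}\lesssim1/n\qquad\text{uniformly over }|s-r|\le2/\lambda.
$$

*Proof.* Write $F(\zeta)=\sum_jc_j\zeta^j$. Since $|F|\le1$, we have $\sum_jc_j^2\le1$. Define
$$
\alpha=1-1/\lambda,\qquad \delta_j=\lambda^{-1/2}\alpha^jc_j,\qquad \nu_j=\lambda^j/(1+\lambda)^{j+1}.
$$
The Cauchy–Schwarz inequality and $1-\alpha^2\ge1/\lambda$ give, for every $k\ge0$,
$$
\sum_{j\ge k}|\delta_j|\le\alpha^k\le\left(\frac\lambda{1+\lambda}\right)^k=\sum_{j\ge k}\nu_j\le e^{-k/(1+\lambda)}.
$$
Set $\pi_j=\varepsilon(\nu_j+|\delta_j|)$ for $j\ge1$, and put the remaining mass at $0$. Then $\pi_0\ge1-2\varepsilon+\varepsilon(\nu_0+|\delta_0|)$. Taking $\eta_j=\varepsilon\delta_j/\pi_j$ gives $|\eta_j|\le1$ and proves (i).

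For a summable sequence $\mu$, let
$$(\mathsf T\mu)_d=\sum_{j\ge d}\mu_j\binom jds^d(1-s)^{j-d}.$$
This operation substitutes $1-s+su$ into the generating function. In particular, $\mathsf T\nu$ is geometric with mean $s\lambda$, and $\mathsf T\delta$ has generating function $\lambda^{-1/2}F\{\alpha(1-s+su)\}$.

Put $R^2=v\{1+1/(s\lambda)\}$. For $|u|\le R$, we have $|\alpha(1-s+su)|\le\alpha\{1+1/(2\lambda)\}<1$. Using $\pi\ge\varepsilon\nu$ and Parseval's identity,
$$
\begin{aligned}
\mathsf E\{v^Ig_s(I)^2\}
&=\sum_dv^d\,\frac{\varepsilon^2(\mathsf T\delta)_d^2}{(\mathsf T\pi)_d}
\le(1+s\lambda)\sum_d(\mathsf T\delta)_d^2R^{2d}\\
&\le2\max_{|u|\le R}\big|F\{\alpha(1-s+su)\}\big|^2.
\end{aligned}
$$
Since $e^{-2\lambda}\le1/n$, it remains to show that $|F|\lesssim e^{-\lambda}$ at these points.

If $\Gamma>1$, then $sR=b+O(1/\lambda)$. The points therefore lie within $O(1/\lambda)$ of the disc $|\zeta-a|\le b$. By (S1), $|\varphi_x|\le y$ on that disc, and $\varphi_x$ is Lipschitz on the closed unit disc. Hence
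$$|F|\le\{y+O(1/\lambda)\}^{\lambda/t_b}\lesssim e^{-\lambda}.$$

If $\Gamma=1$, put $s'=r+3/\lambda$. The points fill a disc with real center and real endpoints $\alpha(1-s\pm sR)$. Both endpoints lie in $[1-2s',1)$, so this disc is contained in $|\zeta-(1-s')|\le s'$. There, $\operatorname{Re}\xi\ge1/s'-1\ge\rho-3/(r^2\lambda)$. Hence $|F|=e^{-\lambda\operatorname{Re}\xi/\rho}\lesssim e^{-\lambda}$. ∎

### S3.2 Two populations

Since $\lambda\asymp\log n$, we may choose $K_0$ so that $K\ge K_0(\log n)^3$ implies

$$
2e^{-2K'/\lambda^2}\le1/n,\qquad e^{-2K'(1/2-r)^2}\le1/n,\qquad(r-1/\lambda)K'\ge\lambda J. \tag{S4}
$$

Each unit draws $X\sim\pi$ and places $X$ marks independently and uniformly on the stages of block 1, with repetition allowed. At a marked stage, $M_k=0$ whatever the instrument. At every other stage, $M_k=L_k$. The full compliers are exactly the units with $X=0$, so A1 and A3 hold and $\psi_{JFS}\ge\psi_0$.

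Define
$$
\mathcal E=\Big\{m:\ m_0=m_1=1,\ \ \sum_{\text{block 1}}m_k\le(r+1/\lambda)K',\ \ \sum_{\text{block 2}}m_k\le K'/2\Big\}.
$$
Let $\tau\in(0,1/4]$ be a constant chosen below, and let $U_Y$ be an independent uniform variable on $[0,1]$. The two populations, indexed by $\sigma=\pm1$, have
$$
Y_m=\mathbb 1\big[U_Y\le\tfrac12+\sigma\tau\eta_X\mathbb 1\{m\in\mathcal E\}\big].
$$

*Separation.* Let $\omega$ be the probability, under (5), of the two block conditions in $\mathcal E$. Hoeffding's inequality and (S4) give $\omega\ge1-2/n\ge1/2$. Since $\theta(0,0)=1/2$ and $\theta(1,z)=1/2+\sigma\tau\eta_0q_z\omega$,

$$
\psi_{DE}=\sigma\tau\eta_0q_0\omega,\qquad\psi_{IE}=\sigma\tau\eta_0(q_1-q_0)\omega. \tag{S5}
$$

Under the escalation mechanism, drawing the mediators from the whole population only replaces $\omega$ by a number at least $\psi_0\omega$ that does not depend on $\sigma$ or $z$. The proof therefore also covers RWD's convention.

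*Information.* The law of $(L,M)$ does not depend on $\sigma$. For $|u|\le1/4$, the Kullback–Leibler divergence between Bernoulli$(1/2+u)$ and Bernoulli$(1/2-u)$ is at most $4u^2/(1/4-u^2)\le22u^2$. The divergence for one unit is therefore at most $22\tau^2V$, where
$$
V=\mathsf E\Big[\mathbb 1\{M\in\mathcal E\}\,\{\mathsf E(\eta_X\mid L,M)\}^2\Big].
$$

Suppose that $V\lesssim1/n$. For a small enough constant $\tau$, the divergence between the two samples is then at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Le Cam's two-point inequality shows that every estimator has expected absolute error at least $|\psi_+-\psi_-|/4$ in one of the populations. By (S5) and Lemma S4(i), this is $\gtrsim n^{-\beta/2}/\sqrt{\log n}$.

It thus suffices to prove $V\lesssim1/n$ in each theorem. We call a stage of block 1 *offered* if its instrument equals $1$, and we let $T$ be the number of offered stages.

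### S3.3 Proof of Theorem 3

We first check the assumptions. The escalation decision uses only observed refusals and independent randomness, so A2 holds. Given the observed past, each instrument probability in block 2 is a mixture of $r$ and $1-r$, so A4 holds. The choice of $q_1$ gives A6.

For A7, let $\mathsf Q^\circ$ denote the mechanism that never escalates. Then
$$
\mathsf Q(l\,\|\,m)\ge\Gamma^{-d(l,m)}\mathsf Q^\circ(l\,\|\,m)\ge(\rho\Gamma)^{-d(l,m)}\mathsf Q^\circ(m\,\|\,m),
$$
and $\mathsf Q^\circ(m\,\|\,m)=\mathsf Q(m\,\|\,m)$.

To bound $V$, let $I$ be the number of marks on offered stages. Given $X$ and the offered set, $I$ is Binomial$(X,T/K')$. Given $I$ as well, the locations of these marks are independent and uniform on the offered set, whatever the value of $X$.

The rest of $(L,M)$ is generated from the offered set, these locations and independent randomness. Given $(L,M)$ and the list of locations, the conditional mean of $\eta_X$ is therefore $g_{T/K'}(I)$. Jensen's inequality gives
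$$V\le\mathsf E[\mathbb 1\{M\in\mathcal E\}\,g_{T/K'}(I)^2].$$

Escalation is avoided with probability $\Gamma^{-D}$. After escalation, the block 2 condition in $\mathcal E$ has probability at most $1/n$, by Hoeffding's inequality and (S4). The events $|T/K'-r|>1/\lambda$ and $I>J$ also have probability at most $1/n$ each. Since $|g_s|\le1$,
$$
V\le\mathsf E\Big[\Gamma^{-D}g_{T/K'}(I)^2\,\mathbb 1\{|T/K'-r|\le1/\lambda,\ I\le J\}\Big]+3/n.
$$

On the indicated event, $T\ge\lambda J$ by (S4). The count $D$ is the number of distinct locations among the $I$ marks. Each successive mark repeats an earlier location with conditional probability at most $J/T\le1/\lambda$. Consequently, $\mathsf E(\Gamma^{-D}\mid T,I)\le v^I$ on this event. Lemma S4(ii), applied conditionally on $T$, gives $V\lesssim1/n$. ∎

### S3.4 Proof of Theorem 4

Use the populations of Section S3.2 with $\Gamma=1$, so that $v=1$ and $\beta=r/(1-r)$.

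Reveal the design's external randomness to the estimator. Given this randomness and the data of earlier units, the rule for the next unit is deterministic. By the chain rule for Kullback–Leibler divergence, it suffices to prove $V\lesssim1/n$ uniformly over deterministic rules.

Let $T_0=\lfloor(r+2/\lambda)K'\rfloor$. Suppose that $M\in\mathcal E$ and $X\le J$. Then at most $(r+1/\lambda)K'$ offers were accepted, and at most $J\le K'/\lambda$ were refused. Hence $T\le T_0$, and

$$
V\le\mathsf E\Big[\mathbb 1\{T\le T_0\}\,\{\mathsf E(\eta_X\mid L,M)\}^2\Big]+1/n. \tag{S6}
$$

Now *inspect* exactly $T_0$ stages of block 1, where inspection reveals the number of marks at a stage. Inspect the offered stages in order, stopping after $T_0$ of them. If the rule makes fewer than $T_0$ offers, complete the list with unoffered stages in increasing order. Let $\mathcal G$ be the $\sigma$-field generated by the revealed counts, and let $I$ be their sum.

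Each inspected stage is determined by the earlier counts. A sequence of counts $(n_1,\dots,n_{T_0})$ with sum $d$ therefore specifies $T_0$ distinct stages and the count at each. Given $X=j\ge d$, its probability is
$$
\frac{j!}{(j-d)!\,\prod_kn_k!}\,(K')^{-d}\,(1-s)^{j-d},\qquad s=T_0/K'.
$$
Summing over the sequences with sum $d$ shows that $I\mid X\sim\text{Binomial}(X,s)$. The display depends on $j$ only through this binomial probability. Hence $\mathsf E(\eta_X\mid\mathcal G)=g_s(I)$, whatever the rule.

The responses to the first $T_0$ offers determine whether another offer is made, so $\{T\le T_0\}\in\mathcal G$. On that event, $\mathcal G$ determines all of $(L,M)$. The event is also determined by $(L,M)$. It follows that
$$
\mathbb 1\{T\le T_0\}\,\mathsf E(\eta_X\mid L,M)=\mathsf E\big[\mathbb 1\{T\le T_0\}\,g_s(I)\mid L,M\big].
$$
Jensen's inequality and (S6) give $V\le\mathsf E\{g_s(I)^2\}+1/n$. Since $|s-r|\le2/\lambda$, Lemma S4(ii) gives $V\lesssim1/n$. ∎

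### S3.5 Proof of Proposition 2

Modify the escalation mechanism so that block 1 is stage 2 alone and block 2 consists of stages $3,\dots,K$. Escalate with certainty after a refusal at stage 2, and never otherwise. Assumptions A2, A4 and A6 still hold, and the draws are still (5).

Let a fraction $\varepsilon$ of units be never-takers at stage 2 and compliers elsewhere, with $\eta=-1$. Let all other units be full compliers, with $\eta=\eta_0=\varepsilon/(1-\varepsilon)$. Thus $\mathsf E\eta=0$. Define outcomes as in Section S3.2, with $\tau=1/4$ and
$$
\mathcal E=\Big\{m:\ m_0=m_1=1,\ m_2=0,\ \sum_{k\ge3}m_k\le(K-2)/2\Big\}.
$$
For large $K$, equation (S5) holds with $\omega\ge(1-r)/2$. The effects in the two populations therefore differ by a constant, under either convention for the draws.

If $L_2=0$, then $(L,M)$ carries no information about the unit's type, and $\mathsf E(\eta\mid L,M)=0$. If $L_2=1$ and $M\in\mathcal E$, a refusal occurred and block 2 was escalated. Hoeffding's inequality therefore gives
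$$V\le\exp\{-2(K-2)(1/2-r)^2\}.$$
For $n\le\exp\{(1/2-r)^2K\}$ and large $K$, we have $22\tau^2nV\le1/2$. The two-point argument of Section S3.2 completes the proof. ∎
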